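# On Best-Arm Identification with an Unknown Reward Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal algorithms for fixed-confidence best-arm identification must be told the family of the reward distributions. In regret minimization this knowledge is unnecessary, since one algorithm attains the Lai–Robbins bound in every natural exponential family. We settle the corresponding question for identification. We determine the exact asymptotic sample complexity when the exponential family is unknown, and show that it strictly exceeds the known-family complexity unless the rewards take only two values. For two arms, the constant is the reciprocal of the Shannon capacity of the channel from arm to reward. We also remove the model altogether. We give a rank-based algorithm that, for arbitrary distributions, recommends a stochastically dominated arm with probability at most $\delta$. Whenever one arm dominates the others, it needs at most $(1+\varepsilon)T^*\log(1/\delta)+O(\varepsilon^{-3}T^*\log^3(2T^*/\varepsilon))$ pulls in expectation, where $T^*$ is the optimal leading constant and the hidden constant is universal. The main tool is a finite-sample deviation inequality for the likelihood ratio statistic of stochastic order.

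## 1. Introduction

Given $K\ge2$ arms with reward distributions $\nu=(\nu_1,\dots,\nu_K)$ on $\mathbb R$, an identification algorithm pulls arms sequentially, stops after $\tau$ pulls and recommends an arm. It must err with probability at most $\delta$. When the rewards belong to a known natural exponential family with base measure $\mu$, Garivier and Kaufmann (2016) show that the optimal cost is
$$
\mathbb E_\nu\tau=(1+o(1))\,T_\mu(\nu)\log(1/\delta),\qquad\delta\to0, \tag{1}
$$
for an explicit characteristic time $T_\mu(\nu)$. Their Track-and-Stop algorithm uses the family in both its sampling rule and its stopping rule.

Several works relax this requirement. Jourdan, Degenne and Kaufmann (2023) treat Gaussian rewards with unknown variances. Agrawal, Juneja and Glynn (2020) assume a known moment bound, and Jourdan et al. (2022) assume a known bounded range. Each obtains sharp constants for a class that must be specified in advance. Howard and Ramdas (2022) give distribution-free guarantees through quantiles, without identifying the optimal constant. Cho and Kallus (2026) allow unknown distributions by weakening error control to an asymptotic guarantee.

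However, it has remained open, to our knowledge, whether (1) can be attained without knowing the family, and what replaces it otherwise. For regret, Chan (2020) and Baudry, Kaufmann and Maillard (2020) attain the optimal constant in all natural exponential families at once. Identification poses a further difficulty, since the algorithm must certify its answer against alternatives from every other family.

We make three contributions. First, we prove a deviation inequality for the likelihood ratio statistic of stochastic order. Although this statistic maximizes over all monotone functions, its complexity term is only logarithmic in the sample size. Secondly, we determine the optimal constant $T^*$ for algorithms that must be valid on all distributions. We attain it with a bound that holds at every $\delta$, and whose remainder depends on the instance only through $T^*$. Thirdly, we determine the optimal constant $T_{\mathcal E}$ for an unknown exponential family. We show that $T_\mu<T_{\mathcal E}\le T^*$ unless the rewards are binary, and that the relative loss vanishes for small gaps or many arms.

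We begin with notation and the known-family benchmark.

## 2. Sample Complexity of Identification

Write $Q\succeq P$ if $Q((x,\infty))\ge P((x,\infty))$ for all $x$. Arm $i$ is *dominated* if $\nu_b\succeq\nu_i$ and $\nu_b\ne\nu_i$ for some $b$. Throughout, $0<\delta\le0.4$, $N_a(t)$ counts the pulls of arm $a$ up to time $t$, and $C$ denotes universal constants.

**Definition 2.1.** An algorithm is *$\delta$-correct on a class* of instances if, on each of them, it stops and recommends a dominated arm with probability at most $\delta$. It is *$\delta$-safe* if it is $\delta$-correct on all $K$-tuples of distributions on $\mathbb R$.

In a natural exponential family, $\nu_a(dx)\propto e^{\theta_ax}\mu(dx)$, an arm is dominated exactly when its mean is not the largest. Hence Definition 2.1 extends the usual requirement.

Lower bounds follow from the change-of-measure argument of Kaufmann, Cappé and Garivier (2016), which combines Wald's identity with data processing. Suppose that $\mathbb E_\nu\tau<\infty$, and that arm 1 is recommended with probability at least $1-\delta$ under $\nu$ and at most $\delta$ under $\lambda$. Then
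$$
\sum_a\mathbb E_\nu[N_a(\tau)]\,\mathrm{KL}(\nu_a\|\lambda_a)\ge\log\frac1{2.4\delta}. \tag{2}
$$
If arm 1 is best and $\mu_\vartheta$ denotes the member of the family with parameter $\vartheta$, the constant in (1) is given by
$$
\frac1{T_\mu}=\max_wV_\mu(w),\qquad V_\mu(w)=\min_{b\ne1}\min_\vartheta\big\{w_1\mathrm{KL}(\nu_1\|\mu_\vartheta)+w_b\mathrm{KL}(\nu_b\|\mu_\vartheta)\big\}, \tag{3}
$$
where $w$ ranges over probability vectors.

## 3. Methodology

### 3.1 Existing Methods and Limitations

Uniform confidence bands for distribution functions yield a $\delta$-safe algorithm. They separate two arms at Kolmogorov distance $d$ after order $d^{-2}\log(1/\delta)$ pulls. Example 1 below shows that order $d^{-1}\log(1/\delta)$ can suffice.

A more efficient statistic must adapt to the shape of the difference between the arms. One could learn this shape by online isotonic regression, but its worst-case regret on $N$ observations is of order $N^{1/3}$ up to logarithms (Kotłowski, Koolen and Malek, 2016). If each pull carries information $h$, adding that regret to the stopping threshold costs about $h^{-3/2}$ pulls. We will pay only $h^{-1}$ times logarithmic factors.

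### 3.2 An Alternative View

We measure how well the arm can be predicted from the reward. For distributions $P,Q$ and weights $m,n>0$, let $N=m+n$ and $\pi=m/N$, and define
$$
G_{P,Q}(m,n)=\sup_p\Big\{m\,\mathbb E_P\log\frac p\pi+n\,\mathbb E_Q\log\frac{1-p}{1-\pi}\Big\}, \tag{4}
$$
where $p$ ranges over nondecreasing functions from $\mathbb R$ to $[0,1]$. Let $M=\pi P+(1-\pi)Q$ and $r=\pi\,dP/dM$. Let $p^*$ minimize $\mathbb E_M(r-p)^2$ over the same functions.

**Proposition 3.1 (Duality).** *The supremum in (4) is attained at $p^*$, and*
$$
G_{P,Q}(m,n)=\min_{Q'\succeq P'}\big\{m\,\mathrm{KL}(P\|P')+n\,\mathrm{KL}(Q\|Q')\big\}. \tag{5}
$$
*There is a minimizing pair with $dP=\frac{p^*}{\pi}dP'$ and $dQ=\frac{1-p^*}{1-\pi}dQ'$. If $r$ is nondecreasing, this pair is $P'=Q'=M$.*

The proof is in Appendix A. By (5), $G$ is nondecreasing, concave and positively homogeneous in $(m,n)$. By (4),
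$$
0\le G(m,n)\le m\log(N/m)+n\log(N/n)\le N\log2. \tag{6}
$$

Proposition 3.1 is a population version of maximum likelihood under stochastic order (Brunk et al., 1966), and the associated test is classical (Franck, 1984). Label prediction was used for sequential two-sample testing by Lhéritier and Cazals (2018).

### 3.3 The Stopping Rule

Write $G_{ib}=G_{\nu_i,\nu_b}$. Let $\Lambda_{ib}(m,n)$ be (4) evaluated at the empirical distributions of the first $m$ rewards of arm $i$ and the first $n$ rewards of arm $b$. It depends only on ranks, and is computed by one isotonic regression of the arm labels on the pooled rewards.

Once every arm has been pulled, we stop and recommend $i$ as soon as
$$
\sqrt{\Lambda_{ib}(N_i(t),N_b(t))}\ge\sqrt{\log(KN^4/\delta)}+\sqrt{2\log(eN)}\quad\text{for all }b\ne i, \tag{7}
$$
where $N=N_i(t)+N_b(t)$.

### 3.4 The Sampling Rule

The sampling rule finds the cheapest allocation that produced a moderate amount of evidence, and then repeats it. Its first step is successive elimination (Even-Dar, Mannor and Mansour, 2006). To *read* $n$ rewards of an arm means to use its first $n$ rewards, pulling it if they are not yet available. Ties are broken arbitrarily.

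**Algorithm 1.** The inputs are $\delta$ and $\varepsilon\in(0,1]$. Put $\eta=\varepsilon/22$, and check (7) after every pull. In epoch $k=1,2,\dots$, set $s=13k/\eta$ and do the following.

1. **Screen.** Make all arms active. For $n=1,2,\dots$, read $n$ rewards of each active arm. While distinct active arms $i,b$ satisfy $\sqrt{\Lambda_{ib}(n,n)}\ge4s$, deactivate $b$ and set $n_b=n$. When a single arm $\ell$ remains, read $n_\ell=\sum_{b\ne\ell}n_b$ of its rewards. Abandon the epoch if this step would read more than $2^k$ distinct rewards.
2. **Plan.** Minimize $|v|=\sum_av_a$ over integer vectors with $1\le v_a\le n_a$ and $\sqrt{\Lambda_{\ell b}(v_\ell,v_b)}\ge s$ for all $b\ne\ell$. Abandon the epoch if there is no such vector.
3. **Track.** Run $\lceil2^k/|v|\rceil$ batches, each making $v_a$ new pulls of every arm $a$.

## 4. Theoretical Results

### 4.1 Deviations of the Rank Statistic

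Let $\Lambda$ be the empirical version of (4) for independent samples of sizes $m,n\ge1$ from $P$ and $Q$, and let $G=G_{P,Q}(m,n)$.

**Proposition 4.1 (Null tail).** *If $Q\succeq P$, then for every $u>0$,*
$$
\Pr\Big(\sqrt\Lambda\ge\sqrt u+\sqrt{2\log(eN)}\Big)\le(N+1)e^{-u}.
$$

**Proposition 4.2 (Concentration).** *For arbitrary $P,Q$ and every $u\ge2$,*
$$
\Pr\Big(\big|\sqrt\Lambda-\sqrt G\big|>3\sqrt{u(2+\log N)}\Big)\le3e^{-u}.
$$

Both proofs are in Appendix B. The coefficient of $\sqrt u$ in Proposition 4.1 is one, so (7) loses nothing in the leading constant.

### 4.2 Assumptions

Safety needs no assumption. The sample complexity results concern instances with an unambiguous best arm.

**Assumption 1.** One arm, labelled 1, satisfies $\nu_1\succeq\nu_b$ and $\nu_1\ne\nu_b$ for all $b\ne1$.

This covers location families and monotone likelihood ratio families with a unique largest parameter. No moments or densities are required. Define
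$$
g(z)=\min_{b\ne1}G_{1b}(z_1,z_b),\qquad T^*=\min\{|z|:z\in(0,\infty)^K,\ g(z)\ge1\}. \tag{8}
$$
Equivalently, $1/T^*=\max_wg(w)$ over positive probability vectors.

### 4.3 Main Results

**Theorem 4.3 (Lower bound).** *Under Assumption 1, every $\delta$-safe algorithm has $\mathbb E_\nu\tau\ge T^*\log\frac1{2.4\delta}$.*

**Theorem 4.4 (Upper bound).** *Algorithm 1 is $\delta$-safe. Under Assumption 1, for all $K$, $\delta$ and $\varepsilon$,*
$$
\mathbb E_\nu\tau\le(1+\varepsilon)\,T^*\log\frac1\delta+\frac{C\,T^*}{\varepsilon^3}\log^3\frac{2T^*}\varepsilon .
$$

The proofs are in Appendix C. Combining the two theorems gives the following.

**Corollary 4.5.** *With $\varepsilon=\min\{1,(\log(1/\delta))^{-1/4}\}$, Algorithm 1 satisfies $\mathbb E_\nu\tau/\log(1/\delta)\to T^*$ as $\delta\to0$ on every instance obeying Assumption 1.*

**Example 1.** Let the two arms be uniform on $[d,1+d]$ and $[0,1]$, with $0<d<1$. A reward reveals its arm with probability $d$ and is otherwise uninformative. Proposition 3.1 gives $T^*=1/(d\log2)$, while both the mean gap and the Kolmogorov distance equal $d$.

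### 4.4 Proof Roadmap

With a random burn-in $t_0$ of small expectation, the upper bound follows from
$$
\min_{b\ne1}\Lambda_{1b}(N_1(t),N_b(t))\ \overset{(*)}{\approx}\ g(N_1(t),\dots,N_K(t))\ \overset{(\dagger)}{\ge}\ \frac{(1-9\eta)t-t_0}{T^*}.
$$

- Step $(*)$ is Proposition 4.2. Its lower half inserts $p^*$ into the empirical supremum. Its upper half transfers Proposition 4.1 from the minimizing pair in (5) to the true distributions.
- Step $(\dagger)$ holds because screening reads enough rewards to contain a scaled optimal allocation. Each planned batch is therefore nearly optimal, and $g$ is superadditive.

## 5. Application to Exponential Families

Let $\mathcal E$ be the class of all instances $\nu_a(dx)\propto e^{\theta_ax}\mu(dx)$ with a unique largest $\theta_a$. Here $\mu$ is any measure not concentrated at one point, and each $\theta_a$ is interior to its natural parameter interval. An algorithm for an unknown exponential family need only be $\delta$-correct on $\mathcal E$, so it may exploit the fact that the arms share $\mu$.

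### 5.1 The Exact Constant

Consider the logistic models
$$
q_{\alpha,\vartheta}(a\mid x)=\frac{e^{\alpha_a+\vartheta_ax}}{\sum_be^{\alpha_b+\vartheta_bx}},\qquad\mathcal Q_i=\Big\{q_{\alpha,\vartheta}:\vartheta_i\le\max_{b\ne i}\vartheta_b\Big\}.
$$
Let $\nu\in\mathcal E$ have best arm 1. For a positive probability vector $w$, draw $A\sim w$ and $X\sim\nu_A$. The conditional law $p_w$ of $A$ given $X$ is logistic for every $\mu$, as in case-control sampling (Prentice and Pyke, 1979). Define
$$
V(w)=\inf_{q\in\mathcal Q_1}\mathbb E\log\frac{p_w(A\mid X)}{q(A\mid X)},\qquad\frac1{T_{\mathcal E}}=\sup_wV(w).
$$

**Theorem 5.1 (Unknown family).** *Every algorithm that is $\delta$-correct on $\mathcal E$ has $\mathbb E_\nu\tau\ge T_{\mathcal E}\log\frac1{2.4\delta}$ for all $\nu\in\mathcal E$. There is such an algorithm with $\mathbb E_\nu\tau/\log(1/\delta)\to T_{\mathcal E}$ as $\delta\to0$ for every $\nu\in\mathcal E$.*

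### 5.2 The Price of Not Knowing the Family

**Theorem 5.2.** *For $\nu\in\mathcal E$ we have $T_\mu\le T_{\mathcal E}\le T^*$, and the following hold.*

*(a) If $\mu$ has two support points, the three constants coincide. Otherwise $T_\mu<T_{\mathcal E}$.*

*(b) If $K=2$, then $T_{\mathcal E}=T^*=1/\max_wI(A;X)$, where $I$ is mutual information.*

*(c) Fix $\mu$ and let all $\theta_a$ tend to one interior point. Then $T^*/T_\mu=1+O(\max_b(\theta_1-\theta_b)^2)$.*

*(d) Fix $\mu$ and $\theta_1$, and keep the other parameters in a compact set of interior points below $\theta_1$. Then $T^*/T_\mu\to1$ as $K\to\infty$.*

The proofs are in Appendix D. By (a), an algorithm valid in all exponential families cannot attain (1) on even one non-binary instance.

**Example 2.** For two Gaussian arms with variance $\sigma^2$ and gap $\Delta$, we have $T_\mu=8\sigma^2/\Delta^2$. By (b), $1/T_{\mathcal E}$ is the capacity of the binary-input Gaussian channel, which is below $\log2$. Thus $T_{\mathcal E}/T_\mu$ tends to one as $\Delta/\sigma\to0$ and to infinity as $\Delta/\sigma\to\infty$.

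## 6. Discussion

Knowledge of the reward family has no first-order value for regret, but it does for identification. Two arms can be moved to their common mixture, and this mixture belongs to some other exponential family.

Three issues remain. First, we do not claim that the logarithmic factors or the power of $\varepsilon$ in Theorem 4.4 are optimal, and the numerical constants in Algorithm 1 are chosen for the proof. Secondly, the upper bound in Theorem 5.1 is only asymptotic. Lastly, Theorem 4.3 concerns algorithms valid on all instances. For $K\ge3$, an algorithm required to be valid only under Assumption 1 may have a smaller constant. On $\mathcal E$, that constant lies between $T_{\mathcal E}$ and $T^*$.

## References

- Agrawal, S., Juneja, S. and Glynn, P. (2020). Optimal δ-correct best-arm selection for heavy-tailed distributions. *ALT*.
- Baudry, D., Kaufmann, E. and Maillard, O.-A. (2020). Sub-sampling for efficient non-parametric bandit exploration. *NeurIPS*.
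- Birgé, L. and Massart, P. (1998). Minimum contrast estimators on sieves. *Bernoulli* 4.
- Brunk, H. D., Franck, W. E., Hanson, D. L. and Hogg, R. V. (1966). Maximum likelihood estimation of the distributions of two stochastically ordered random variables. *JASA* 61.
- Chan, H. P. (2020). The multi-armed bandit problem: an efficient nonparametric solution. *Ann. Statist.* 48.
- Cho, B. M. and Kallus, N. (2026). Exploration in the limit. arXiv:2601.00084.
- Even-Dar, E., Mannor, S. and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.
- Franck, W. E. (1984). A likelihood ratio test for stochastic ordering. *JASA* 79.
- Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.
- Groeneboom, P. and Pyke, R. (1983). Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Ann. Probab.* 11.
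- Howard, S. R. and Ramdas, A. (2022). Sequential estimation of quantiles with applications to A/B testing and best-arm identification. *Bernoulli* 28.
- Jourdan, M., Degenne, R., Baudry, D., de Heide, R. and Kaufmann, E. (2022). Top two algorithms revisited. *NeurIPS*.
- Jourdan, M., Degenne, R. and Kaufmann, E. (2023). Dealing with unknown variances in best-arm identification. *ALT*.
- Karnin, Z. (2016). Verification based solution for structured MAB problems. *NeurIPS*.
- Kaufmann, E., Cappé, O. and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.
- Kotłowski, W., Koolen, W. M. and Malek, A. (2016). Online isotonic regression. *COLT*.
- Lhéritier, A. and Cazals, F. (2018). A sequential non-parametric multivariate two-sample test. *IEEE Trans. Inform. Theory* 64.
- Prentice, R. L. and Pyke, R. (1979). Logistic disease incidence models and case-control studies. *Biometrika* 66.
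- Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference*. Wiley.
- Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.
- Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. AMS* 82.
- Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *PNAS* 117.

## Appendix A. Proof of Proposition 3.1

For bounded $f\ge0$, the variational formula for relative entropy and $\log x\le x-1$ give
$$
\mathbb E_P\log f\le\mathrm{KL}(P\|P')+\mathbb E_{P'}f-1.
$$
Apply this to both terms of (4). The objective is at most
$$
m\,\mathrm{KL}(P\|P')+n\,\mathrm{KL}(Q\|Q')+N(\mathbb E_{P'}p-\mathbb E_{Q'}p).
$$
The last term is nonpositive when $Q'\succeq P'$. It remains to construct a feasible pair giving equality at $p^*$.

The minimizer $p^*$ exists by Helly's selection theorem. It also minimizes over all bounded nondecreasing functions, since clipping to $[0,1]$ cannot increase the loss. Perturb it by small positive multiples of $\mathbf 1_U$, for $U=(x,\infty)$, and of $\pm\phi(p^*)$, for Lipschitz $\phi$. This gives
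$$
\mathbb E_M[(r-p^*)\mathbf 1_U]\le0,\qquad\mathbb E_M[r\mid p^*]=p^*. \tag{9}
$$
Define $dP'/dM=r/p^*$ and $dQ'/dM=(1-r)/(1-p^*)$, setting both to one where $p^*\in\{0,1\}$. On that set, $r=p^*$ almost surely. By (9), $P'$ and $Q'$ are probability measures that agree on $\sigma(p^*)$. They have the stated likelihood ratios, so their cost in (5) equals the objective of (4) at $p^*$.

Fix $U=(x,\infty)$ and $c=p^*(x)$. Then $U$ is the disjoint union of $\{p^*>c\}$ and $U\cap\{p^*=c\}$. The two measures agree on the first set. Hence $P'(U)-Q'(U)$ is zero if $c\in\{0,1\}$, and otherwise equals
$$
\frac{\mathbb E_M[(r-p^*)\mathbf 1_U]}{c(1-c)}\le0.
$$
Thus $Q'\succeq P'$. If $r$ is nondecreasing, then $p^*=r$ and $P'=Q'=M$. ∎

## Appendix B. Proof of the Deviation Inequalities

### B.1 Proof of Proposition 4.1

Step 2 is a form of the cyclic-shift identity of Spitzer (1956). Groeneboom and Pyke (1983) use a related representation to obtain limit laws.

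**Step 1: reduction to binary words.** Generate the two samples as $F_P^{-1}(U_i)$ and $F_Q^{-1}(U'_j)$ from independent uniforms. We have $F_Q^{-1}\ge F_P^{-1}$, and $p\circ F_P^{-1}$ is nondecreasing whenever $p$ is. Therefore $\Lambda$ is at most the statistic computed from the uniforms.

Sort the uniforms, labelling each $U_i$ by 1 and each $U_j'$ by 0. The resulting word has the law of $N$ independent Bernoulli$(\pi)$ labels conditioned to sum to $m$. That event has probability at least $1/(N+1)$, as $m$ is a mode.

The isotonic regression of a word consists of the slopes of the greatest convex minorant of its partial sums $S_l$ (Robertson, Wright and Dykstra, 1988, Chapter 1). If slope $c$ occupies $l_c$ positions, the statistic equals
$$
D=\sum_cl_c\,\mathrm{kl}(c,\pi),
$$
where $\mathrm{kl}$ is the Bernoulli divergence. It suffices to prove the tail bound for $D$ under independent labels, without the factor $N+1$.

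**Step 2: a generating function.** Call a word a *$c$-block* if it has mean $c$ and all its nonempty prefixes have mean at least $c$. Call it *primitive* if its proper nonempty prefixes have mean above $c$. Weight a word by its probability times $\zeta^{\text{length}}$. Let $f_c(\zeta)$ be the total weight of primitive blocks, and $F_c(\zeta)$ that of all $c$-blocks together with the empty word. Unique factorization into primitive blocks gives $F_c=1/(1-f_c)$ as formal power series.

Consider words of length $l$ and mean $c$ for which $S_i-ci$ is minimal at exactly $j$ indices in $\{0,\dots,l-1\}$. Rotation at such an index gives a block with $j$ primitive factors. This is a weight-preserving bijection between such words with a marked minimizing index and such blocks with one of $l$ offsets. The total probability of these words is therefore $(l/j)[\zeta^l]f_c^j$. Summing over $j$ and $l$,
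$$
\sum_{l\ge1}\frac{\zeta^l}l\Pr(S_l=cl)=\sum_{j\ge1}\frac{f_c^j}j=\log F_c.
$$
The convex minorant decomposes every word uniquely into blocks of strictly increasing means, and every such concatenation arises. Writing $D_N$ for the statistic at length $N$, we obtain, for $0<\gamma<1$,
$$
\sum_{N\ge0}\zeta^N\,\mathbb Ee^{\gamma D_N}=\prod_cF_c\big(\zeta e^{\gamma\,\mathrm{kl}(c,\pi)}\big)=\exp\Big\{\sum_{l\ge1}\frac{\zeta^l}l\,\mathbb Ee^{\gamma l\,\mathrm{kl}(S_l/l,\pi)}\Big\}. \tag{10}
$$
Here $\pi$ is held fixed as the length varies.

**Step 3: the tail.** Chernoff's bound gives $\Pr(l\,\mathrm{kl}(S_l/l,\pi)\ge x)\le2e^{-x}$. Each expectation on the right of (10) is thus at most $1+a$, where $a=2\gamma/(1-\gamma)$. Comparing coefficients with $(1-\zeta)^{-1-a}$ gives
$$
\mathbb Ee^{\gamma D_N}\le\prod_{j=1}^N(1+a/j)\le(eN)^a.
$$
Take $\sqrt y=\sqrt u+\sqrt{2\log(eN)}$ and $\gamma=\sqrt{u/y}$. Markov's inequality yields $\Pr(D_N\ge y)\le e^{-\gamma y}(eN)^a=e^{-u}$. ∎

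### B.2 Proof of Proposition 4.2

Put $B=2+\log N$. Let $W$ be the log likelihood ratio of the samples under $(P,Q)$ against the pair $(P',Q')$ of Proposition 3.1. It equals the empirical objective at $p^*$, so $\Lambda\ge W$ and $\mathbb EW=G$.

Each independent summand $Y$ of $W$ satisfies $Y\le\log N$ and $\mathbb Ee^{-Y}\le1$. With $\phi(x)=e^x-1-x$, the second property gives $\mathbb E\phi(-Y)\le\mathbb EY$.

Let $|\gamma|\le1/B$, and recall that $\phi(x)/x^2$ is increasing. If $Y\le0$, then $\phi(\gamma Y)\le\gamma^2\phi(-Y)$. If $Y>0$, then $\phi(\gamma Y)\le\gamma^2Y^2$ and $\phi(-Y)\ge Y^2/(2+Y)$. In both cases $\phi(\gamma Y)\le\gamma^2B\,\phi(-Y)$. Consequently,
$$
\mathbb Ee^{\gamma(W-G)}\le e^{\gamma^2BG}. \tag{11}
$$

*Lower tail.* If $\sqrt G\le2\sqrt{Bu}$ there is nothing to prove. Otherwise take $\gamma=-\sqrt{u/(BG)}$ in (11). With probability at least $1-e^{-u}$,
$$
\Lambda\ge G-2\sqrt{BGu}\ge(\sqrt G-2\sqrt{Bu})^2.
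$$

*Upper tail.* Let $y=(\sqrt G+\sqrt{Bu})^2$. Taking $\gamma=\min\{1/B,\sqrt{u/(BG)}\}$ in (11) gives $\Pr(W>y)\le e^{-u}$. Consider the event
$$
\sqrt\Lambda\ge\sqrt{y+u+\log(N+1)}+\sqrt{2\log(eN)}.
$$
By Proposition 4.1, it has probability at most $e^{-y-u}$ under $(P',Q')$. Under $(P,Q)$ its probability is therefore at most $\Pr(W>y)+e^ye^{-y-u}\le2e^{-u}$. Since $u,B\ge2$, both $u+B$ and $2B$ are at most $Bu$. The displayed threshold is thus at most $\sqrt G+3\sqrt{Bu}$. ∎

## Appendix C. Proof of Main Results

### C.1 Properties of the Optimal Allocation

Let $h_b=G_{1b}(1,1)$ and $H=\sum_{b\ne1}1/h_b$. We have $h_b<2$ by (6). Also $h_b>0$, since a zero minimum in (5) would imply $\nu_b\succeq\nu_1$.

**Lemma C.1.** *The minimum in (8) is attained at some $z$. It satisfies $z_b\le2/h_b$ for $b\ne1$, and*
$$
1\le T^*\le2H,\qquad K/4\le H\le2(4+\log K)\,T^*.
$$

*Proof.* The vector with $z_1=H$ and $z_b=1/h_b$ is feasible, so $T^*\le2H$. Continuity and (6) give attainment and $T^*\ge1$. If $z_b>2/h_b$, replacing it by $1/h_b$ and adding $1/h_b$ to $z_1$ gives a cheaper feasible vector. The bound $H\ge K/4$ follows from $h_b<2$.

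For the last inequality we show that, for any $P,Q$,
$$
G(m,n)\le2n\big(4+\log(N/n)\big)\,G(1,1). \tag{12}
$$
Write $\mathrm{He}(R,R')=\int(\sqrt{dR}-\sqrt{dR'})^2$. We use the standard bounds (Birgé and Massart, 1998)
$$
\mathrm{He}(R,R')\le\mathrm{KL}(R\|R')\le\big(2+\log\|dR/dR'\|_\infty\big)\,\mathrm{He}(R,R').
$$
Let tildes denote restriction to $\sigma(p^*)$, and put $d=\mathrm{He}(\tilde P,\tilde Q)$. By (9), the densities of $\tilde P$ and $\tilde Q$ with respect to $\tilde M$ are $Z=p^*/\pi$ and $Z'=(1-p^*)/(1-\pi)$. Convexity of $\mathrm{He}$ gives
$$
G(m,n)=m\,\mathrm{KL}(\tilde P\|\tilde M)+n\,\mathrm{KL}(\tilde Q\|\tilde M)\le m(1-\pi)\Big(2+\log\frac1\pi\Big)d+n\Big(2+\log\frac Nn\Big)d.
$$
The first term is $n\pi(2+\log(1/\pi))d\le2nd$. Now insert the nondecreasing function $Z/(Z+Z')$ into (4) with weights $(1,1)$. With $R=(\tilde P+\tilde Q)/2$, this gives
$$
G(1,1)\ge\mathrm{KL}(\tilde P\|R)+\mathrm{KL}(\tilde Q\|R)\ge d/2,
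$$
which proves (12).

Apply (12) at $w=z/T^*$ to get $1/h_b\le2T^*w_b(4+\log(1/w_b))$. Sum over $b$ and bound the entropy of $w$ by $\log K$. ∎

### C.2 Proof of Theorem 4.3

Assume $\mathbb E_\nu\tau<\infty$, and let $x_a=\mathbb E_\nu N_a(\tau)+c$ with $c>0$. For $b\ne1$, take the minimizing pair $(P',Q')$ for $G_{1b}(x_1,x_b)$. Obtain $\lambda_1$ and $\lambda_b$ by mixing $P'$ and $Q'$, with weight $\xi$, with point masses at 0 and 1 respectively. Leave the other arms unchanged.

Arm 1 is dominated in $\lambda$, and the mixing increases each divergence by at most $-\log(1-\xi)$. Applying (2) and letting $\xi\to0$ gives $g(x)\ge\log\frac1{2.4\delta}$. By homogeneity, $|x|\ge T^*\log\frac1{2.4\delta}$. Let $c\to0$. ∎

### C.3 Proof of Theorem 4.4

**Safety.** For each dominated arm $i$, fix an arm $b$ that dominates it. Apply Proposition 4.1 to all pairs of prefix lengths. There are $N-1$ pairs with sum $N$, so the error probability is at most
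$$
K\sum_{N\ge2}\frac{(N-1)(N+1)\,\delta}{KN^4}<\delta.
$$

**Step 1: good epochs.** We analyze the sampling rule continued indefinitely. Let $E_k$ be the event that
$$
\big|\sqrt{\Lambda_{ib}(m,n)}-\sqrt{G_{ib}(m,n)}\big|\le13k\quad\text{for all }i\ne b\text{ and }1\le m,n\le2^k.
$$
Suppose $2^k\ge K$. There are then at most $16^k$ conditions. Proposition 4.2 with $u=\log(3\cdot64^k)\le5.3k$ and $2+\log N\le3.4k$ gives $\Pr(E_k^c)\le4^{-k}$. Lemma C.1 gives $H\le10kT^*$ and $K\le40kT^*$.

Let $k_1$ be the least positive integer such that every $k\ge k_1$ satisfies $2^k\ge K$ and $\eta2^k\ge10^5k^3T^*/\eta^2$. Lemma C.1 implies $K\le CT^*\log(2T^*)$, so
$$
2^{k_1}\le C\eta^{-3}T^*\log^3(T^*/\eta). \tag{13}
$$
Let $\kappa$ be the least $k\ge k_1$ such that $E_j$ holds for all $j\ge k$. It is finite almost surely. If $\kappa=k>k_1$, then $E_{k-1}$ fails. Hence $\mathbb E2^\kappa\le2^{k_1}+4$.

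**Step 2: screening.** Fix $k\ge\kappa$ and put $\rho=13k=\eta s$. Since $G_{i1}=0$ by (5), arm 1 is never deactivated. Its comparison with $b$ deactivates $b$ by $n=\lceil25s^2/h_b\rceil$. Screening therefore reads at most
$$
2\sum_{b\ne1}\lceil25s^2/h_b\rceil\le54s^2H\le\eta2^k
$$
rewards, and is not abandoned.

Since $\nu_1\succeq\nu_i$, (4) gives $G_{ib}\le G_{1b}$. Whichever arm deactivates $b$, we thus have $n_bh_b\ge(4s-\rho)^2\ge9s^2$. It follows that $n_1\ge9s^2H$.

**Step 3: planning.** Let $v^*_a=\lceil(s+\rho)^2z_a\rceil$. Lemma C.1 gives $(s+\rho)^2z_b\le8s^2/h_b$ and $(s+\rho)^2z_1\le8s^2H$. Hence $v_a^*\le n_a$ for every $a$. Also $g(v^*)\ge(s+\rho)^2$, so $v^*$ is feasible on $E_k$. The chosen vector therefore satisfies
$$
|v|\le(s+\rho)^2T^*+K\le(s+2\rho)^2T^*,\qquad g(v)\ge(s-\rho)^2.
$$
Consequently,
$$
g(v)\ge\Big(\frac{1-\eta}{1+2\eta}\Big)^2\frac{|v|}{T^*}\ge(1-6\eta)\frac{|v|}{T^*}. \tag{14}
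$$

**Step 4: accumulation.** Epoch $j$ uses at most $3\cdot2^j$ pulls, and at least $2^j$ if $j\ge\kappa$. Suppose time $t$ lies in epoch $k\ge\kappa$, and $x$ pulls have been made since epoch $\kappa$ began. Then $x\ge t-3\cdot2^\kappa$ and $2^k\le x+2^\kappa$.

Among these $x$ pulls, screening accounts for at most $2\eta2^k$, and an unfinished batch for at most $\eta2^k$. Completed batches thus contain at least $(1-3\eta)t-4\cdot2^\kappa$ pulls. The function $g$ is monotone, and it is superadditive by concavity and homogeneity. So (14) gives
$$
T^*g(N_1(t),\dots,N_K(t))\ge(1-9\eta)t-4\cdot2^\kappa. \tag{15}
$$

**Step 5: stopping.** Put $L=\log(1/\delta)$ and let $t\ge8\cdot2^\kappa$. Then $t\ge K$ and $E_{\lceil\log_2t\rceil}$ holds. Arm 1 therefore meets (7) once $\sqrt g\ge\sqrt L+C\log t$. For this it suffices that
$$
g\ge(1+\eta)L+C\eta^{-1}\log^2t.
$$
There is $t_1\le C\eta^{-2}T^*\log^2(T^*/\eta)$ such that the last term is at most $\eta t/T^*$ for all $t\ge t_1$. By (15),
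$$
\tau\le\frac{1+\eta}{1-10\eta}\,T^*L+8\cdot2^\kappa+t_1+1.
$$
The leading fraction is at most $1+22\eta=1+\varepsilon$. Take expectations and use (13). ∎

## Appendix D. Proof of Results for Exponential Families

Let $M_w=\sum_aw_a\nu_a$. For an exponential family instance $\lambda$, let $q_\lambda$ be the logistic law of $A$ given $X$ under $\lambda$ and $w$. The chain rule gives
$$
\sum_aw_a\mathrm{KL}(\nu_a\|\lambda_a)=\mathrm{KL}\Big(M_w\Big\|\sum_aw_a\lambda_a\Big)+\mathbb E\log\frac{p_w}{q_\lambda}. \tag{16}
$$

**Lemma D.1.** *$V(w)$ is the infimum of the left side of (16) over $\lambda\in\mathcal E$ whose best arm is not 1. In particular, $V$ is concave and continuous on the open simplex.*

*Proof.* By (16), this infimum is at least $V(w)$. Conversely, take $q=q_{\alpha,\vartheta}$ with a unique largest slope $\vartheta_b$, $b\ne1$. Such parameters are dense in $\mathcal Q_1$, and $\mathbb E\log q$ is continuous in the parameters because $\mathbb E|X|<\infty$.

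Put $w'_a=\int q(a\mid x)M_w(dx)$ and $\lambda_a(dx)=q(a\mid x)M_w(dx)/w'_a$. These laws have natural parameters $\vartheta_a$ and base measure $M_w(dx)/\sum_ce^{\alpha_c+\vartheta_cx}$. The parameters are interior because $M_w$ has a finite moment generating function near zero. Thus $\lambda\in\mathcal E$ has best arm $b$, and
$$
\sum_aw_a\mathrm{KL}(\nu_a\|\lambda_a)=\mathbb E\log\frac{p_w}q-\mathrm{KL}(w\|w')\le\mathbb E\log\frac{p_w}q .\qquad∎
$$

### D.1 Proof of Theorem 5.1

For the lower bound, take $x$ as in Appendix C.2. Lemma D.1 and (2) give $|x|\,V(x/|x|)\ge\log\frac1{2.4\delta}$, and we let $c\to0$.

The upper bound alternates exploration and verification, as in Karnin (2016). Its tests are of the universal inference type (Wasserman, Ramdas and Balakrishnan, 2020).

**Step 1: trials.** A *trial* consists of an arm $i$, a positive rational probability vector $w$, a logistic model $q^\circ$ with rational parameters, and positive integers $n,y$. It makes $n$ fresh pulls with arms drawn independently from $w$. It succeeds if
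$$
\prod_{t\le n}q^\circ(A_t\mid X_t)\ge e^y\sup_{q\in\mathcal Q_i}\prod_{t\le n}q(A_t\mid X_t).
$$
Suppose the instance is in $\mathcal E$ and $i$ is not best. The true conditional law then lies in $\mathcal Q_i$, so Markov's inequality bounds the success probability by $e^{-y}$. In that case the factor $F=(1+e^y\mathbf 1_{\text{success}})/2$ has mean at most one.

We always have $\log F\ge y\mathbf 1_{\text{success}}-\log2$. Define the *rate* of the trial as $(y\Pr_\nu(\text{success})-\log2)/n$.

**Step 2: the supremum of the rates is at least $1/T_{\mathcal E}$.** Fix $0<c<1/T_{\mathcal E}$ and a rational $w$ with $V(w)>c$. Normalize $\alpha_1=\vartheta_1=0$. Let $\Phi(\alpha,\vartheta)=\mathbb E\log q_{\alpha,\vartheta}(A\mid X)$, and let $\Phi_n$ be its empirical version.

Both functions are concave. The function $\Phi$ is finite, and its maximizer is unique because $X$ is not constant. Hence $\Phi\to-\infty$ at infinity. By the strong law and concavity, $\Phi_n\to\Phi$ uniformly on compact sets almost surely (Rockafellar, 1970, Theorem 10.8).

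Choose a ball centred at the maximizer on whose boundary $\Phi<\sup_{\mathcal Q_1}\Phi$. For large $n$, $\Phi_n$ is larger at the centre than on the boundary. Concavity then bounds its values outside the ball by its maximum on the boundary. Therefore
$$
\limsup_n\,\sup_{\mathcal Q_1}\Phi_n\le\sup_{\mathcal Q_1}\Phi.
$$
Choose a rational $q^\circ$ with $\Phi(q^\circ)>\sup_{\mathcal Q_1}\Phi+c$. With $i=1$ and $y=\lfloor cn\rfloor$, the success probability tends to one and the rate tends to $c$.

**Step 3: the algorithm.** Enumerate the trials. In cycle $j=1,2,\dots$, put $L_j=\log(2^j/\delta)$. Consider the trials whose index, $n$ and $y$ are all at most $L_j^{0.1}$, skipping the cycle if there are none. Run each of them $\lceil L_j^{0.5}\rceil$ times, and select one with the largest empirical rate. Repeat it for at most $L_j^2$ further pulls. Stop and recommend its arm if the product of these new factors $F$ reaches $e^{L_j}$.

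By Ville's inequality, cycle $j$ errs with probability at most $2^{-j}\delta$. The algorithm is thus $\delta$-correct on $\mathcal E$.

Fix $0<c<1/T_{\mathcal E}$, and a trial with rate $c+4\xi$ for some $\xi>0$. For small $\delta$, every cycle considers this trial. Selection costs $O(L_j^{0.7})$ pulls. By Hoeffding's inequality, all empirical rates are accurate to within $\xi$, except with probability $e^{-\Omega(L_j^{0.3})}$. The selected rate is then at least $c+2\xi$. By Hoeffding's inequality again, $\lceil L_j/(cn)\rceil$ repetitions reach the threshold, except with probability $e^{-\Omega(L_j^{0.7})}$.

Thus, given the past, cycle $j$ ends the run within $L_j/c+O(L_j^{0.7})$ pulls with probability $1-e^{-\Omega(L_j^{0.3})}$. It never uses more than $O(L_j^2)$ pulls. Summing over cycles gives $\mathbb E_\nu\tau\le L_1/c+o(L_1)$. Let $c\uparrow1/T_{\mathcal E}$. ∎

### D.2 Proof of Theorem 5.2

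If $\lambda\in\mathcal E$ has best arm $b$, then $\lambda_b\succeq\lambda_1$. So $g\le V$ by (5) and Lemma D.1.

Now let $b,\vartheta$ attain the minimum in (3). Obtain $\lambda$ from $\nu$ by replacing both $\nu_1$ and $\nu_b$ with $\mu_\vartheta$. Then $q_\lambda\in\mathcal Q_1$, and (16) gives
$$
V(w)\le V_\mu(w)-\mathrm{KL}\Big(M_w\Big\|\sum_aw_a\lambda_a\Big). \tag{17}
$$
This proves the ordering of the constants.

Since $d\nu_1/d\nu_b$ is increasing, the minimizing pair for $G_{1b}(\pi,1-\pi)$ is $(M,M)$, where $M=\pi\nu_1+(1-\pi)\nu_b$. Hence
$$
\pi\,\mathrm{KL}(\nu_1\|\mu_\vartheta)+(1-\pi)\mathrm{KL}(\nu_b\|\mu_\vartheta)=G_{1b}(\pi,1-\pi)+\mathrm{KL}(M\|\mu_\vartheta). \tag{18}
$$

**(a)** With two support points, $M$ belongs to the family. Then (18) gives $V_\mu=g$.

Suppose there are at least three support points. We have $0<V\le V_\mu$, and $V_\mu$ tends to zero at the boundary of the simplex. So $V$ has an interior maximizer $w$. The divergence in (17) vanishes only if $w_1\nu_1+w_b\nu_b=(w_1+w_b)\mu_\vartheta$. This means that, for some $c_1,c_2>0$,
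$$
c_1e^{(\theta_1-\vartheta)x}+c_2e^{(\theta_b-\vartheta)x}=1\quad\text{for }\mu\text{-almost every }x.
$$
The left side is strictly convex in $x$, so the equation has at most two solutions. Therefore $V(w)<V_\mu(w)$, and $T_{\mathcal E}>T_\mu$.

**(b)** For $K=2$ we have $g(w)=I(A;X)$. The model $q(a\mid x)=w_a$ lies in $\mathcal Q_1$, so $V(w)\le I(A;X)$. Hence $V=g$.

**(c)** Put $\Delta=\theta_1-\theta_b$. The left side of (18) is minimized between $\theta_b$ and $\theta_1$. The variance of the family is locally bounded away from zero, so this minimum is $\Omega(\pi(1-\pi)\Delta^2)$.

Take $\vartheta=\pi\theta_1+(1-\pi)\theta_b$, and expand $d\nu_1/d\mu_\vartheta$ and $d\nu_b/d\mu_\vartheta$ to second order in $L^2(\mu_\vartheta)$. The linear terms cancel in their mixture. Uniformly in $\pi$, this leaves
$$
\mathrm{KL}(M\|\mu_\vartheta)\le\chi^2(M\|\mu_\vartheta)=O(\pi^2(1-\pi)^2\Delta^4).
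$$
By (18) and homogeneity, $g\ge(1-O(\max_b(\theta_1-\theta_b)^2))V_\mu$ uniformly in $w$.

**(d)** Let $D_b=\mathrm{KL}(\nu_b\|\nu_1)$, which is bounded above and away from zero. Since $V_\mu(w)\le w_bD_b$ for every $b\ne1$, we have $T_\mu\ge\sum_{b\ne1}1/D_b$.

Let $Z_b=d\nu_b/d\nu_1$. For a small fixed $\gamma>0$, the moments $\mathbb E_{\nu_b}Z_b^\gamma$ are uniformly bounded. Using $\log(1+x)\le x^\gamma/\gamma$,
$$
G_{1b}(m,1)\ge D_b-\mathbb E_{\nu_b}\log(1+Z_b/m)\ge D_b-O(m^{-\gamma}).
$$
Take $m=\sqrt K$, $z_b=1/G_{1b}(m,1)$ and $z_1=m\max_{b\ne1}z_b$. This vector is feasible in (8). Hence
$$
T^*\le(1+o(1))\sum_{b\ne1}1/D_b+O(\sqrt K)\le(1+o(1))\,T_\mu.\qquad∎
$$
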